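\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathbb G}
\newcommand{\A}{\mathcal A}
\newcommand{\SL}{\textup{SL}}
\newcommand{\GL}{\textup{GL}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\qc}{\textup{qc}}
\newcommand{\Cut}{\textup{Cut}}
\newcommand{\Fill}{\textup{Fill}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{How to cut off bi-Sobolev deformations under determinant constraints, for $p>n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study homeomorphisms in any dimension $n\ge2$ that belong to $W^{1,p}$, $p>n$, together with their inverses, and whose gradients lie in $\GL^+(n)$ or in $\SL(n)$. We show that a bounded sequence of such maps with an affine limit can be given the boundary values of that limit at vanishing cost, without leaving the class. It follows that for continuous energy densities that grow like $|F|^p+|F^{-1}|^p\det F$, weak lower semicontinuity is equivalent to quasiconvexity with test maps from the same class. We also identify the relaxed functional, and obtain minimizers in compressible and incompressible elasticity. For this growth and this notion of quasiconvexity, the results solve a problem of Ball, in particular in three dimensions.
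\end{abstract}

\maketitle

\section{Introduction}

Fix a dimension $n\ge2$ and an exponent $p>n$, and let $\G$ be one of the groups
\[
 \GL^+(n):=\{F\in\R^{n\times n}:\det F>0\},\qquad \SL(n):=\{F\in\R^{n\times n}:\det F=1\}.
\]
For a bounded Lipschitz domain $\Omega\subset\R^n$, let $\A(\Omega)$ be the set of injective maps $u\in W^{1,p}(\Omega;\R^n)$ with $u^{-1}\in W^{1,p}(u(\Omega);\R^n)$ and $\nabla u\in\G$ almost everywhere. Since $p>n$, both $u$ and $u^{-1}$ are continuous, are differentiable almost everywhere, and preserve null sets. With the Frobenius norm $|\cdot|$ and
\[
 \Psi(F):=1+|F|^p+|F^{-1}|^p\det F
\]
we therefore have $\int_\Omega\Psi(\nabla u)=|\Omega|+\|\nabla u\|_p^p+\|\nabla u^{-1}\|_p^p$. Note that $\Psi(FF')\le\Psi(F)\Psi(F')$. We want to minimize
\[
 I(u):=\int_\Omega W(\nabla u)\,dx,\qquad u\in\A(\Omega),
\]
where $W:\G\to[0,\infty)$ is continuous and
\begin{equation}\label{eq:growth}
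 C^{-1}\Psi-C\le W\le C\Psi .
\end{equation}
For $\G=\SL(n)$ this describes an incompressible material. For $\G=\GL^+(n)$ it implies that $W(F)\to\infty$ as $\det F\to0$.

For finite integrands of $p$-growth, weak lower semicontinuity is equivalent to quasiconvexity \cite{Morrey,AF}. Under determinant constraints, the existence theory uses stronger hypotheses, such as polyconvexity \cite{Ball77} or Jensen's inequality for all gradient Young measures \cite{Pedregal}. Proving existence for quasiconvex densities that blow up as $\det F\to0$ is the first problem on Ball's list \cite{Ball02}. The missing step is a cut-off: a sequence with an affine limit has to be made affine near the boundary, at small cost and within the constraint.

The closest earlier result that we know of is due to Bene\v sov\'a and Kru\v z\'ik \cite{BK}, who construct such a cut-off for uniformly bi-Lipschitz maps in the plane with $\G=\GL^+(2)$. They leave the bi-Sobolev case $p<\infty$ open. Conti and Dolzmann \cite{CD} prove an upper bound for the relaxed energy under both constraints. Lacking a cut-off, they obtain the lower bound when the quasiconvex envelope is polyconvex. For $p<n$ the pointwise constraints are flexible, and convex integration applies \cite{KRW}.

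We construct the cut-off in $\A(\Omega)$, for both groups, every $n\ge2$, and every $p>n$ (Theorem~\ref{thm:cutoff}). Call $W$ \emph{quasiconvex} if it equals
\[
 W^\qc(F):=\inf\Big\{\frac1{|B|}\int_BW(F\nabla\varphi)\,dx\;:\;\varphi\in\A(B),\ \varphi=\id\text{ near }\partial B\Big\},
\]
where $B$ is the unit ball. This holds in particular if $W$, extended by $+\infty$, is $W^{1,p}$-quasiconvex in the sense of Ball and Murat \cite{BM}. Under \eqref{eq:growth} we show that $I$ is weakly lower semicontinuous if and only if $W$ is quasiconvex, that minimizers exist in that case, and that in general the relaxation of $I$ has the density $W^\qc$ (Chapter~\ref{sec:variational}).

The construction builds on the deformation theory of homeomorphisms of Kirby and Edwards \cite{Kirby,EK}, and on its bi-Lipschitz version by Sullivan \cite{Sullivan,TV}. Those arguments compose a map with conjugates of its inverse. We cannot do this directly, because a product of $L^p$ gradients need not be in $L^p$. We first pull the map back by an immersion, which involves no such product but leaves holes. The holes can be made so small that any filling of polynomial cost is acceptable. We fill them with a product in which the inverse is translated by a tiny random vector. The factors are then independent, and their product is integrable. They no longer cancel exactly, but the mismatch is much closer to the identity than the original map, and is cut off by the same procedure.

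Two restrictions should be kept in mind. The method needs the same exponent for $u$ and $u^{-1}$, and does not cover general growth conditions. Also, we do not know whether Lipschitz test maps suffice in the definition of $W^\qc$.

We came to the question through the work of Jaap and Sander \cite{JS}, who study the closest-point projection onto $\SL(n)$ in order to interpolate plastic strains. A cut-off is the corresponding interpolation problem for matrix fields that have to remain gradients. We return to elastoplasticity at the end of the text.

\begin{remark}[Blending and projecting]
The usual cut-off $\theta u+(1-\theta)\id$ fails even for smooth maps. Let $u$ rotate each ball of a fine grid of small balls by the angle $\pi$ in the $(x_1,x_2)$-plane, with a volume-preserving twist around each ball. Such maps are uniformly bi-Lipschitz and arbitrarily close to $\id$. On the balls where $\theta\approx\frac12$, the blended gradient is close to the singular matrix $\operatorname{diag}(0,0,1,\dots,1)$. Projecting it onto $\SL(n)$ restores the constraint, but in general the result is not a gradient.
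\end{remark}

\tableofcontents

\section{Homeomorphisms close to the identity}

We work in $\R^n$ and in the flat cylinders
\[
 X_m:=(\R/m\Z)^{n-1}\times\R,\qquad m=1,2,\dots
\]
The last coordinate is called $t$, and distances are written $|x-y|$. We set $\gamma:=1-n/p$. Unless stated otherwise, constants $C,c>0$ depend on $n$ and $p$ only. Conjugates are written $h^a:=a^{-1}\circ h\circ a$. A local homeomorphism $h$ \emph{has the Jacobian} $f$ if $|h(Y)|=\int_Yf$ for all Borel sets $Y$ on which it is injective.

\subsection{Invertibility}

\begin{definition}
A $\delta$-map on an open set $V$ is a local homeomorphism $h$ from $V$ into the ambient space with $|h(x)-x|\le\delta$ for all $x$. If $\G=\GL^+(n)$, every $\delta$-map is called admissible. If $\G=\SL(n)$, it is admissible if it has the Jacobian $1$.
\end{definition}

\begin{lemma}\label{lem:degree}
A $\delta$-map on $B(y,3\delta)$ takes the value $y$ exactly once.
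\end{lemma}
\begin{proof}
All preimages of $y$ lie in $B(y,2\delta)$, where the degree is $1$ by the linear homotopy to $\id$. A local homeomorphism of a ball has the same local degree $\pm1$ at all points.
\end{proof}

Hence $\delta$-maps can be inverted, apart from a margin of width $O(\delta)$ along $\partial V$. We use inverses only away from this margin.

\subsection{An energy with finite resolution}

The intermediate maps of the construction are not known to be weakly differentiable. We measure them by a variant of Haj\l asz's pointwise gradients \cite{Hajlasz} that ignores scales below $\eps$. For a continuous map $h$ on $V$ and $\eps\ge0$ let
\[
 L_\eps h(x):=\max\Big\{1,\ \sup_{y\in V\setminus\{x\}}\frac{\eps+|h(y)-h(x)|}{\eps+|y-x|}\Big\},
 \qquad e_\eps(h):=(L_\eps h)^p+(L_\eps h^{-1})^p .
\]

\begin{lemma}\mbox{}
\begin{enumerate}[label=(L\arabic*)]
\item\label{L1} $L_\eps(g\circ h)\le(L_\eps g\circ h)\,L_\eps h$, and $L_\eps h\le\max\{1,\operatorname{Lip}h\}$.
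\item\label{L2} $L_\eps h$ is nonincreasing in $\eps$. If $S$ is a similarity of ratio $s$, then $L_\eps(h^S)=L_{s\eps}h\circ S$.
\item\label{L3} For a $\delta$-map, the quotients with $|y-x|\ge\delta$ are at most $3$.
\item\label{L4} Let $h$ be a $1$-map with $\int_{B(x,r_0)}(L_\eps h)^p\le E$, where $E\ge1$. Then
\[
 |h(y)-h(x)|\le C(r_0)E^{1/p}(\eps+|y-x|)^\gamma\qquad\text{for }|y-x|\le1 .
\]
\item\label{L5} If $V'\Subset V\subset\R^n$, then $\|L_0h\|_{L^p(V')}\le C(V,V')(1+\|h\|_\infty+\|\nabla h\|_{L^p(V)})$. Conversely, $L_0h\in L^p_{\rm loc}$ implies $h\in W^{1,p}_{\rm loc}$ and $|\nabla h|\le\sqrt n\,L_0h$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first three assertions follow from the definition. For \ref{L4} let $r:=\eps+|y-x|$. If $r\ge r_0$, use $|h(y)-h(x)|\le3$. Otherwise there is a $z\in B(x,r)$ with $L_\eps h(z)\le C(E/r^n)^{1/p}$, and we compare $h(x)$ and $h(y)$ with $h(z)$.

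For \ref{L5} fix $n<q<p$. For $y$ near $x$, Morrey's inequality bounds $|h(y)-h(x)|^q/|y-x|^q$ by a multiple of the maximal function of $|\nabla h|^q$ at $x$. The maximal theorem in $L^{p/q}$ gives the estimate. The converse is the difference quotient criterion.
\end{proof}

By \ref{L3}, the energy of a $\delta$-map that is given by different formulas on overlapping regions can be estimated region by region.

\subsection{Restoring the volume}

Conjugation does not preserve the constraint $\G=\SL(n)$. We repair this with Moser's flow \cite{Moser}, run through all scales in the spirit of \cite{RY}.

\begin{lemma}\label{lem:volume}
Let $U$ be a bounded John domain in $\R^n$ or $X_m$, let $d_U:=\min\{1,\operatorname{dist}(\cdot,U^c)\}$, and $0<\beta<1$. There are $\eta_0,C>0$, depending on $U$ and $\beta$, with the following property. Let $\eta\le\eta_0$ and $\eps>0$, and let $f$ be continuous on $U$ with $\int_U(f-1)=0$, $|f-1|\le\eta$, and
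\[
 |f(x)-f(y)|\le\eta\Big(\eps+\frac{|x-y|}{d_U(x)}\Big)^\beta\qquad\text{for }|x-y|\le\tfrac12d_U(x).
\]
Then there is a homeomorphism $\psi$ of the ambient space with the Jacobian $f$ on $U$, such that $|\psi^{\pm1}-\id|\le C\eta d_U$ and $L_\eps\psi^{\pm1}\le2$.
\end{lemma}
\begin{proof}
We first decompose $f-1$ as in \cite{DRS}. Take a Whitney cover of $U$ by balls $B_a=B(x_a,r_a)$, $r_a=d_U(x_a)/20$, such that the balls $10B_a$ have bounded overlap, and a subordinate partition of unity with $|\nabla\theta_a|\le C/r_a$. As $U$ is a John domain, each $B_a$ is joined to a fixed central ball by a chain of distinct, consecutively intersecting balls $B_b$ with $B_a\subset CB_b$. Pass the mass $\int(f-1)\theta_a$ along this chain, using smooth bumps supported in the intersections of consecutive doubled balls. The total absolute mass passing through $B_b$ is at most $C\eta r_b^n$, and the masses cancel in the central ball. This gives $f-1=\sum_af_a$, where $f_a$ is supported in $2B_a$, has mean zero, and satisfies
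\[
 |f_a|\le C\eta,\qquad|f_a(x)-f_a(y)|\le C\eta(\eps+|x-y|/r_a)^\beta .
\]

Let $\omega_r$ be a standard mollifier of radius $r$. For $0<s\le1$ set
\[
 f^s:=1+\sum_af_a*\omega_{sr_a},\qquad Z^s:=\frac1s\sum_af_a*(x\,\omega_{sr_a}).
\]
For $1<s\le2$ set $f^s:=1+(2-s)(f^1-1)$ and $Z^s:=\sum_aZ_a$. Here $Z_a\in C_c^\infty(4B_a;\R^n)$ solves $\operatorname{div}Z_a=f_a*\omega_{r_a}$ with $|\nabla Z_a|\le C\eta$, by the Poincar\'e lemma with compact supports. Then $\partial_sf^s+\operatorname{div}Z^s=0$. The velocity $b^s:=Z^s/f^s$, extended by zero, satisfies
\[
 |b^s|\le C\eta d_U,\qquad\operatorname{Lip}b^s\le C\eta\,s^{-1}\min\{1,(\eps+s)^\beta\}.
\]
Its backward flow from time $2$ to time $s$ transports $dx$ to $f^s\,dx$ on $U$. As $s\to0$ it converges uniformly to a continuous map $\chi$ that transports $dx$ to $f\,dx$, with $|\chi-\id|\le C\eta d_U$.

Let $z(s)$ be the distance between two trajectories. Then $|z'|\le C\eta$ and $|z'|\le z\operatorname{Lip}b^s$. If $z(0)=0$, then
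\[
 z(2)\le z(s)(2/s)^{C\eta}\le Cs^{1-C\eta}\to0\qquad(s\to0).
\]
So $\chi$ is injective, and being proper it is a homeomorphism. Using the first bound for $s<\eps$ and the second one for $s>\eps$, we see that $\log(\eps+z)$ varies by at most $C\eta$ on $[0,2]$. Hence $\psi:=\chi^{-1}$ has the stated properties.
\end{proof}

If $H$ has the Jacobian $f$ on $U$, then $H\circ\psi^{-1}$ has the Jacobian $1$ there, and equals $H$ outside of $U$.

\section{An immersion of the punctured half-space}

We now construct an immersion that magnifies every small region near $\{t=0\}$ to unit size, while moving points by a bounded amount only. It takes the place of the closed hyperbolic manifolds of \cite{Sullivan}.

We use the relative immersion theorem for open manifolds \cite{Hirsch}, \cite[Section~7.2]{EM} in the following form. Let $M$ be a compact connected $n$-manifold, possibly with boundary, $q$ an interior point, and $N$ an $n$-manifold without boundary. Let a smooth map $M\to N$ be covered by a fibrewise isomorphism $TM\to TN$ that equals its differential near $\partial M$. Then its restriction to $M\setminus\{q\}$ is homotopic to an immersion, relative to a neighborhood of $\partial M$.

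Below, \emph{periodic} refers to the lattice $\Z^{n-1}\times\{0\}$.

\begin{lemma}\label{lem:immersion}
There are constants $R\ge10$ and $c_0>0$, a periodic set of points $q_i$ with heights $t_i\in(0,1)$, and an immersion $\alpha:\{t>0\}\setminus\{q_i\}\to\R^n$ with the following properties.
\begin{enumerate}[label=(I\arabic*)]
\item The map $\alpha-\id$ is periodic, vanishes for $t\ge1$, and is bounded by $R-5$. In particular, $\alpha$ descends to each $X_m$.
\item\label{I2} The balls $B_i:=B(q_i,c_0t_i)$ are disjoint and lie in $\{0<t<1\}$.
\item\label{I3} Let $d(x):=\min\{1,t,\inf_i|x-q_i|\}$ and $\lambda:=\big(1+\log\frac{\min\{1,t\}}d\big)^2$. Then
\[
 |\nabla\alpha|\le C/d,\qquad|\nabla^2\alpha|\le C/d^2,\qquad|(\nabla\alpha)^{-1}|\le C\lambda d .
\]
\item\label{I4} For every $m$ and every Borel function $g\ge0$ on $X_m$,
\[
 \int_{\{0<t<4\}}\lambda^p\,g\circ\alpha\le C\int_{\{|t|<R\}}g,\qquad
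 \int_{B_i}(\lambda d)^{-n}g\circ\alpha\le C\int_{\{|t|<R\}}g .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $T:=(\R/\Z)^{n-1}$. The immersion theorem, applied to the $n$-torus with its constant frame, gives an immersion $\iota_0$ of a neighborhood of $T\times\{1\}$ into $\R^n$ whose derivative is null-homotopic as a map to $\GL^+(n)$. On $T\times[\frac12,1]$ prescribe $\iota_0(x)$ near $t=1$ and $\iota_0(2x)$ near $t=\frac12$. Both derivatives are null-homotopic, and therefore extend to a map from the whole layer to $\GL^+(n)$. So these data extend to an immersion $\iota$ of the layer minus one point.

Regard $\iota$ as a periodic map and set
\[
 \alpha_0(x):=x+\iota(2^jx)\qquad\text{for }2^{-j-1}\le t\le2^{-j},\quad j\ge j_0 .
\]
The formulas match near the interfaces. Remove the ball $\frac12B_i$ around each puncture, with $c_0$ small. In the variable $y=2^jx$ the map is $\iota(y)+2^{-j}y$. For large $j_0$ this is a uniformly small perturbation of one immersion on a compact period cell, up to translations.

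The derivative of $\alpha_0$ on $\{t=2^{-j_0}\}$ is again null-homotopic. Apply the immersion theorem on $T\times[2^{-j_0},1]$ with target $T\times\R$, starting from a linear blend of $\alpha_0$ and $\id$. This joins $\alpha_0$ to the identity, with one more puncture per period. By the homotopy statement, $\alpha_0-\id$ lifts to a periodic $\R^n$-valued map. Remove a small ball around the new puncture as well. After a radial reparametrization near the holes, of which there are two types up to similarity, we may decrease $c_0$ and assume that all holes are of the form $\frac12B_i$ and that \ref{I2} holds.

The map $\alpha_0$ satisfies the bounds of \ref{I3} with $1$ and $\min\{1,t\}$ in place of $\lambda$ and $d$. Each period cell of the $j$-th layer is mapped with bounded multiplicity, with Jacobian comparable to $2^{jn}$, to within a bounded distance of itself. A given point is thus reached from at most $C2^{j(n-1)}$ cells. Hence the $j$-th layer contributes at most $C2^{-j}\int_{\{|t|<R\}}g$ to $\int g\circ\alpha_0$, and these contributions are summable.

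Finally we shrink the holes to points. Fix an increasing diffeomorphism $\zeta:(0,\infty)\to(1,\infty)$ with $\zeta(s)=s$ for $s\ge\frac32$ and $\zeta(s)=1+1/\log(1/s)$ for small $s$. In coordinates in which $\frac12B_i$ is the unit ball, let
\[
 \alpha(y):=\alpha_0\big(\zeta(|y|)\,y/|y|\big),\qquad0<|y|<2,
\]
and let $\alpha:=\alpha_0$ elsewhere. At $|y|=s$ the inner map has tangential stretch comparable to $1/s$, radial stretch comparable to $1/(\lambda s)$, and second derivatives of order $s^{-2}$. This gives \ref{I3}. Its Jacobian is comparable to $s^{-n}/\lambda\ge c\lambda^p$, which gives the first part of \ref{I4}. The second part holds because $\alpha$ has bounded multiplicity on $B_i$, and $|\det\nabla\alpha|\ge c(\lambda d)^{-n}$.
\end{proof}

We extend $d$ by zero to $\{t\le0\}$. It is a $1$-Lipschitz function.

\section{Two problems that reduce to each other}

\subsection{Cutting and filling}

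The torus $(\R/\Z)^{n-1}$ embeds into $\R^n$ as the boundary of a smooth bounded domain $D$. Fix a collar
\[
 \Gamma:\{|t|\le R+2\}\subset X_1\to\R^n
\]
of $\partial D=\Gamma(\{t=0\})$, with $t>0$ on the inner side. By taking the collar thin and reparametrizing its fibers we arrange that $\det\nabla\Gamma$ is constant. After a translation and a dilation, $0\in D$ and the collar lies in $\{2<|x|<\ell/2\}$ for some $\ell\ge10$. We write
\[
 A_{j,k}:=\{\ell^j<|x|<\ell^k\},\qquad\kappa:=\frac{2(n+1)}\gamma,\qquad\tau:=\delta^{5\kappa/\gamma}.
\]
The constant $C_0=C_0(n,p)$ in the next definition is fixed by Lemma~\ref{lem:cut}.

\begin{definition}[Cutting]
$\Cut(\eps,\delta,m)$ is the following statement. Let $h$ be an admissible $\delta$-map on $\{|t|<R+1\}\subset X_m$ with
\[
 E:=\int_{\{|t|<R\}}e_\eps(h)\le\delta^{-\kappa}.
\]
If $\G=\SL(n)$, assume also that
\begin{equation}\label{eq:flux}
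 \text{the region between $\{t=0\}$ and $h(\{t=2\})$ has volume }2m^{n-1}.
\end{equation}
Then there is an admissible $\delta^{1/8}$-map $H$ on the same set with $H=\id$ for $t\le0$, $H=h$ for $t\ge2$, and $\int_{\{-1<t<3\}}e_\eps(H)\le C_0E$.
\end{definition}

Condition \eqref{eq:flux} holds whenever $h$ comes, through a collar with constant Jacobian, from a measure-preserving embedding that is also defined on the whole region enclosed by the collar. This is true for either orientation of the $t$-axis.

\begin{definition}[Filling]
$\Fill(\eps,\delta)$ is the following statement. Let $h$ be an admissible $\delta^{1/8}$-map on $B(0,\ell^9)$ with $\int_{A_{0,8}}e_\eps(h)\le\delta^{-2\kappa}$. Then there is an admissible $1$-map $\tilde h$ on the same ball with $\tilde h=h$ outside of $B(0,\ell^4)$ and
\[
 \int_{B(0,\ell^5)}e_\eps(\tilde h)\le\tau^{-p-2}.
\]
\end{definition}

Thus cutting has to be done at linear cost, whereas filling may have polynomial cost. The filling problem assumes nothing about the energy of $h$ in the unit ball.

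\subsection{Furling}\label{sec:furling}

Both reductions use a version of the wrapping, or furling, construction of \cite{EK,Siebenmann}. Fix a smooth nondecreasing function $\theta$ with $\theta=0$ below $2\ell^2$ and $\theta=1$ above $\ell^3/2$. For $v\in\R^n$ let
\[
 S(x):=\ell^3x+v,\qquad b(x):=x+\theta(|x|)\,(S(x)-x).
\]
For $v=0$ the map $b$ is a radial diffeomorphism of $\R^n$. It remains a diffeomorphism, with uniform bounds, for all $v$ in a fixed small ball $B(0,v_0)$.

Let $h$ and $\bar h$ be $\sigma$-maps on $A_{0,9}$, up to margins, with $\sigma$ small. On $\{\ell/2<|x|<2\ell^4\}$ define
\begin{equation}\label{eq:product}
 \Pi:=h\circ\bar h^{\,b}\circ h^S .
\end{equation}
Since $b=\id$ on the inner side and $b=S$ on the outer side,
\begin{equation}\label{eq:ends}
 \Pi=(h\circ\bar h)\circ h^S\ \text{ for }|x|<\tfrac32\ell^2,\qquad
 \Pi=h\circ(\bar h\circ h)^S\ \text{ for }|x|>\tfrac23\ell^3 .
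\end{equation}
We call a $C\sigma$-map $\Phi$ on $\{\ell/2<|x|<2\ell^4\}$ a \emph{transition} if $\Phi=h^S$ for $|x|<\frac32\ell$ and $\Phi=h$ for $|x|>\frac23\ell^4$. For example, $\Pi$ is a transition if $\bar h=h^{-1}$.

A transition can be repeated. Let $B':=B(0,\ell^4)$ and $Q:=B'\setminus S^{-1}B'$, and let $x_*$ be the fixed point of $S$. Set
\begin{equation}\label{eq:repeat}
 \tilde h:=h\ \text{ outside of }B',\qquad\tilde h:=\Phi^{S^j}\ \text{ on }S^{-j}Q\quad(j\ge0),\qquad\tilde h(x_*):=x_* .
\end{equation}

\begin{lemma}\label{lem:repeat}
The map $\tilde h$ is a local homeomorphism with $|\tilde h(x)-x|\le C\sigma|x-x_*|$, and
\[
 \int_{B(0,\ell^5)}e_\eps(\tilde h)\le C\int_Qe_\eps(\Phi)+C\int_{A_{4,5}}e_\eps(h).
\]
\end{lemma}
\begin{proof}
Consecutive formulas agree near their interface. Indeed, $\tilde h=\Phi^{S^j}$ on the image under $S^{-j}$ of a fixed neighborhood of $\overline Q$. This gives the displacement bound. By that bound and Lemma~\ref{lem:degree}, $\tilde h$ is injective near $x_*$ as well.

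Let $x\in S^{-j}Q$. Points $y$ with $|y-x|\ge c\ell^{-3j}$ contribute at most a constant to $L_\eps\tilde h^{\pm1}(x)$, by the displacement bound. By \ref{L2}, the other points contribute at most $L_\eps\Phi^{\pm1}(S^jx)$. Now sum the series $\sum_j\ell^{-3nj}$, and use \ref{L3} on $A_{4,5}$.
\end{proof}

\subsection{Cutting by filling}

The first reduction needs the filling problem only at coarser resolutions.

\begin{lemma}\label{lem:cut}
There are $C_0=C_0(n,p)$ and $\delta_m=\delta_m(n,p)>0$ with the following property. If $\eps>0$, $\delta\le\delta_m$, and $\Fill(\eps',\delta)$ holds for all $\eps'\ge2\eps$, then $\Cut(\eps,\delta,m)$ holds.
\end{lemma}
\begin{proof}
Let $h$ be as in the cutting problem, and set $\rho_i:=\tau^{p+2}t_i$. For small $\delta$ the ball $B(q_i,\ell^9\rho_i)$ lies in $\frac12B_i$.

\emph{Step 1: Pulling back.} By \ref{I3} and the inverse function theorem, $\alpha$ is injective on $B(x,cd/\lambda)$, where $d$ and $\lambda$ are evaluated at $x$. The inverse branch $\alpha_x^{-1}$ is $C\lambda d$-Lipschitz, and its domain contains $B(\alpha(x),c/\lambda^2)$. Outside of the balls $B(q_i,\ell^{-6}\rho_i)$ we have $\lambda\le C|\log\delta|^2$. There we can define
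\[
 \hat h(x):=\alpha_x^{-1}\big(h(\alpha(x))\big),\qquad t>0 .
\]
Then $|\hat h-\id|\le C\delta\lambda d$. Hence the same branch can be used throughout a ball $B(x,cd/\lambda)$, with a smaller $c$, and $\hat h$ is a local homeomorphism. It equals $h$ for $t\ge\frac32$.

Around each $q_i$ use the coordinates $(x-q_i)/(\ell^{-6}\rho_i)$, and apply \eqref{eq:product} and \eqref{eq:repeat} to $\hat h$, with $v=0$ and with the exact inverse as the middle factor. Extend by the identity to $\{t\le0\}$. The resulting map $H_0$ equals $\hat h$ on $\{t>0\}$ outside of the balls $B(q_i,\ell^{-2}\rho_i)$, and
\begin{equation}\label{eq:H0}
 |H_0^{\pm1}-\id|\le\delta^{1/2}d .
\end{equation}
Here the inverse exists by Lemma~\ref{lem:degree}, because $H_0$ fixes $\{d=0\}$ and maps $\{d>0\}$ into itself.

\emph{Step 2: Restoring the volume.} If $\G=\GL^+(n)$, let $H_1:=H_0$. Suppose that $\G=\SL(n)$. A smooth conjugate $h^a$ then has the Jacobian $\det\nabla a/(\det\nabla a\circ h^a)$. Near a point $x$, and in units of $d(x)>0$, the map $H_0$ is a product of at most three conjugates of $h^{\pm1}$. The first two derivatives of the conjugating maps and of their inverses are bounded by powers of $|\log\delta|$. Using \ref{L4} and $E^{1/p}\le\delta^{-\kappa/2}$ for each factor, we find that the Jacobian $f$ of $H_0$ satisfies
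\begin{equation}\label{eq:jac}
 |f-1|\le\delta^{1/2},\qquad|f(x)-f(y)|\le\delta^{-3\kappa}\Big(\eps+\frac{|x-y|}{d(x)}\Big)^{\gamma^3}.
\end{equation}
(If $\eps>1$, or if $y$ is too far from $x$ to use the same branches, the second bound follows from the first.) A weighted geometric mean of the two bounds gives the H\"older condition of Lemma~\ref{lem:volume}, with $\eta=\delta^{1/4}$ and $\beta=\gamma^3/(20\kappa)$.

The set $U:=\{0<t<2\}\setminus\{q_i\}\subset X_m$ is a John domain: by \ref{I2}, vertical segments can be deflected around the balls $B_i$, and points inside a $B_i$ first leave it radially. Condition \eqref{eq:flux} says that $\int_U(f-1)=0$. Take $\psi$ from Lemma~\ref{lem:volume} and let $H_1:=H_0\circ\psi^{-1}$.

In both cases $H_1$ is admissible, has the required values for $t\le0$ and $t\ge2$, and satisfies $|H_1^{\pm1}-\id|\le\delta^{1/6}d$ if $\delta_m$ is small.

\emph{Step 3: The energy away from the punctures.} Let $x\in\{0<t<4\}$ lie outside of all balls $B(q_i,\rho_i/\ell)$. For $|y-x|<cd/\lambda$ we have, since $d\le1$,
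\[
 |H_0(y)-H_0(x)|\le C\lambda d\,|h(\alpha(y))-h(\alpha(x))|\le C\lambda\,L_\eps h(\alpha(x))\,(\eps+|y-x|).
\]
For all other $y$, \eqref{eq:H0} gives $|H_0(y)-H_0(x)|\le2|y-x|+2d(x)\le C\lambda|y-x|$. The same argument applies to the inverse. Hence
\[
 e_\eps(H_0)(x)\le C\lambda^p\,e_\eps(h)(\alpha(x)).
\]
For $t\le0$, \eqref{eq:H0} gives $e_\eps(H_0)\le C$. Passing to $H_1$ costs a factor that is independent of $m$, because $L_\eps\psi^{\pm1}\le2$, $f\le2$, and $\psi$ moves points by a small fraction of $d$. Note also that $E\ge m^{n-1}$. The two parts of \ref{I4} now yield
\begin{align}
 \int_{\{-1<t<3\}\setminus\bigcup_iB(q_i,\rho_i)}e_\eps(H_1)&\le CE,\label{eq:outside}\\
 \rho_i^{-n}\int_{\{\rho_i<|x-q_i|<\ell^8\rho_i\}}e_\eps(H_1)&\le C|\log\delta|^{2p+2n}E\le\delta^{-2\kappa}.\label{eq:annulus}
\end{align}

\emph{Step 4: Refilling.} By \eqref{eq:annulus} and \ref{L2}, in the coordinates $(x-q_i)/\rho_i$ the map $H_1$ satisfies the hypotheses of $\Fill(\eps/\rho_i,\delta)$. Since $\eps/\rho_i\ge2\eps$, we can replace $H_1$ by a solution of that problem in each $B(q_i,\ell^4\rho_i)$. By Lemma~\ref{lem:degree} this does not change the image of the ball. The result $H$ is an admissible $\delta^{1/8}$-map.

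The $i$-th replacement changes $H_1^{\pm1}$ by at most $2\rho_i$. So $L_\eps H^{\pm1}\le L_\eps H_1^{\pm1}+1$ outside of the balls $B(q_i,\ell^5\rho_i)$. For $x$ inside such a ball, the points $y\notin B(q_i,\ell^8\rho_i)$ contribute at most a constant to $L_\eps H^{\pm1}(x)$, because both points are moved by at most $C|y-x|$. With \eqref{eq:outside} and \ref{I2} we get
\[
 \int_{\{-1<t<3\}}e_\eps(H)\le CE+C\sum_i\rho_i^n\tau^{-p-2}\le CE+C\sum_it_i^n\le CE+Cm^{n-1}\le C_0E.\qedhere
\]
\end{proof}

\subsection{Filling by cutting}

With $\bar h=h^{-1}$, neighboring factors in \eqref{eq:product} may be singular at the same points. We separate them by a random translation. Averaging over translations to control a composition was used in \cite{CD}. Here it destroys the cancellations in \eqref{eq:ends}, and these have to be restored by cutting.

\begin{lemma}\label{lem:fill}
There is a $\delta_0=\delta_0(n,p)>0$ with the following property. Let $\delta\le\delta_0$. If $\eps\ge\tau$, then $\Fill(\eps,\delta)$ holds. If $0<\eps<\tau$, then it follows from $\Cut(\eps,\tau^{\gamma/2},1)$.
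\end{lemma}
\begin{proof}
If $\eps\ge\tau$, then $L_\eps h^{\pm1}\le1+2/\tau$, and $\tilde h:=h$ will do. So let $\eps<\tau$. Write $e$ for the function $e_\eps(h)$ on $A_{0,8}$, extended by zero, and $E:=\delta^{-2\kappa}\ge\int e$. For $w\in B(0,\tau)$ let
\[
 \bar h(x):=h^{-1}(x+w)-w,\qquad g_1:=h\circ\bar h,\qquad g_2:=\bar h\circ h,
\]
and let $\Pi$ be the product \eqref{eq:product}, which depends on $v$ and $w$.

\emph{Step 1: Choosing $w$.} By \ref{L1} we have $(L_\eps g_2)^p(x)\le e(x)\,e(h(x)+w)$ on $A_{1,7}$. Analogous bounds hold for $g_2^{-1}$ and $g_1^{\pm1}$, after substituting $x+w$ for $x$ where necessary. Integrating first in $w$ gives
\begin{equation}\label{eq:two}
 \int_{B(0,\tau)}\int_{A_{1,7}}\big(e_\eps(g_1)+e_\eps(g_2)\big)\,dx\,dw\le CE^2 .
\end{equation}
Similarly, $(L_\eps\Pi)^p(x)\le Ce(y_1)e(y_2)e(y_3)$ on $A_{2,3}$, where
\[
 y_1=S(x),\qquad y_2=b(z)+w,\qquad y_3=b^{-1}(b(z)+\xi),
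\]
with $z:=S^{-1}(h(y_1))$ and $\xi:=h^{-1}(y_2)-y_2$. Substitute $y_1$ for $x$, and then $y_2$ for $w$. For fixed $y_1$ and $y_2$ the vector $\xi$ is fixed, and $|\xi|\le\delta^{1/8}$. Since $b$ is smooth in $(x,v)$, the map $v\mapsto y_3$ is $C^1$-close to the affine map $v\mapsto z=\ell^{-3}(h(y_1)-v)$. It is therefore injective on $B(0,v_0)$, with Jacobian bounded away from zero, and we can substitute $y_3$ for $v$.

For $\Pi^{-1}$ the three points are
\[
 y_1=x,\qquad y_2=b(z)+w,\qquad y_3=S\big(b^{-1}(b(z)+\xi)\big),
\]
now with $z:=h^{-1}(y_1)$ and $\xi:=h(y_2)-y_2$. Here $v\mapsto y_3$ is $C^1$-close to $v\mapsto\ell^3z+v$. Together,
\begin{equation}\label{eq:three}
 \int_{B(0,\tau)}\int_{B(0,v_0)}\int_{A_{2,3}}e_\eps(\Pi)\,dx\,dv\,dw\le CE^3 .
\end{equation}
Fix a $w$ for which the inner integrals of \eqref{eq:two} and \eqref{eq:three} are at most $C\tau^{-n}E^2$ and $C\tau^{-n}E^3$, respectively.

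\emph{Step 2: Cutting off the mismatch.} Let $\delta':=\tau^{\gamma/2}=\delta^{5\kappa/2}$. By \ref{L4} and $\eps<\tau$, the maps $g_1$ and $g_2$ move the points of $A_{1,7}$ by at most $CE^{1/p}\tau^\gamma$. Transfer $g_1$ to $X_1$ by the collar $\ell\,\Gamma$ with the $t$-axis reversed, and $g_2$ by the collar $\ell^6\,\Gamma$. For small $\delta$, their displacements and energies there are bounded by
\[
 C\delta^{-\kappa}\tau^\gamma\le\delta'\qquad\text{and}\qquad C\tau^{-n}\delta^{-4\kappa}\le\tau^{-n-1}=(\delta')^{-\kappa}.
\]
If $\G=\SL(n)$, both maps are measure-preserving embeddings of $B(0,\ell^8)$, so that \eqref{eq:flux} holds.

Hence $\Cut(\eps,\delta',1)$ applies, and gives admissible $C\delta^{1/8}$-maps $K_1$ and $K_2$. The map $K_1$ is the identity on the inner side of its collar and equals $g_1$ on the outer side. The map $K_2$ equals $g_2$ on the inner side of its collar and is the identity on the outer side. Their energies on $\{\ell/2<|x|<2\ell^2\}$ and $\{\ell^6/2<|x|<2\ell^7\}$, respectively, are at most $C\tau^{-n-1}$. Neither map depends on $v$.

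\emph{Step 3: Choosing $v$.} Define
\[
 \Phi:=\begin{cases}K_1\circ h^S&\text{if }|x|\le\ell^2,\\ \Pi&\text{if }\ell^2<|x|<\ell^3,\\ h\circ K_2^S&\text{if }|x|\ge\ell^3.\end{cases}
\]
By \eqref{eq:ends} the formulas agree near the two interfaces, and $\Phi$ is a transition.

The first and the last formula have the form $k_1\circ k_2^S$, with $k_1,k_2$ independent of $v$. The two factors are evaluated at $y=S(x)$ and at $\ell^{-3}(k_2(y)-v)$. The factors of the inverse are evaluated at $x$ and at $\ell^3k_1^{-1}(x)+v$. So, integrated over $v$, the energy of the product is at most a constant times the product of the energies. Together with Step~1 we find a $v$ such that
\[
 \int_Qe_\eps(\Phi)\le C\tau^{-n}E^3+C\tau^{-n-1}E\le C\tau^{-n-2}.
\]

\emph{Step 4: Conclusion.} Let first $\G=\SL(n)$. The Jacobian $f$ of $\Phi$ equals $1$ outside of a compact subset of $U:=A_{2,3}$. By \eqref{eq:ends}, on each boundary sphere of $U$ the map $\Phi$ agrees with a measure-preserving embedding of the enclosed ball. Hence $\int_U(f-1)=0$. As in \eqref{eq:jac} we have
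\[
 |f-1|\le C\delta^{1/8},\qquad|f(x)-f(y)|\le\delta^{-6\kappa}(\eps+|x-y|)^{\gamma^3}.
\]
So Lemma~\ref{lem:volume} applies with $\eta=\delta^{1/16}$ and $\beta=\gamma^3/(200\kappa)$. We replace $\Phi$ by $\Phi\circ\psi^{-1}$, which is a transition for $\sigma=\delta^{1/16}$ and obeys the same energy bound up to a constant.

For both groups, $\Phi$ is now admissible. Lemma~\ref{lem:repeat} gives an admissible $1$-map $\tilde h$ with energy at most $C\tau^{-n-2}\le\tau^{-p-2}$.
\end{proof}

\section{The cut-off}

We now combine the two reductions. Without loss of generality, $\delta_m\le\delta_1\le\delta_0<1$ for all $m$.

\begin{lemma}\label{lem:all}
$\Cut(\eps,\delta,m)$ holds for all $\eps\ge0$, all $m$, and all $\delta\le\delta_m$.
\end{lemma}
\begin{proof}
We show by induction on $k$ that $\Fill(\eps,\delta)$ holds for all $\eps\ge2^{-k}$ and all $\delta\le\delta_1$. For $k=0$ this is the first part of Lemma~\ref{lem:fill}. If it holds for $k$, then Lemma~\ref{lem:cut} gives $\Cut(\eps,\delta,1)$ for all $\eps\ge2^{-k-1}$ and all $\delta\le\delta_1$. Since $\tau^{\gamma/2}\le\delta$, Lemma~\ref{lem:fill} gives the claim for $k+1$. Another application of Lemma~\ref{lem:cut} proves the assertion for all $\eps>0$.

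Let now $h$ satisfy the hypotheses for $\eps=0$, with energy $E$. By \ref{L2} it satisfies them for every $\eps>0$. Let $H_\eps$ be the corresponding solutions. By \ref{L4} and the Arzel\`a--Ascoli argument, $H_\eps$ and $H_\eps^{-1}$ converge uniformly on $\{-\frac12\le t\le\frac52\}$ to continuous maps, along a sequence $\eps\to0$. The limits are inverse to each other. So the limit $H$ is a $\delta^{1/8}$-map with the required values for $t\le0$ and $t\ge2$. It is admissible, because preservation of measure passes to uniform limits. Finally, $e_0(H)\le\liminf e_\eps(H_\eps)$ pointwise, and Fatou's lemma gives the bound $C_0E$.
\end{proof}

As $C_0$ does not depend on $m$, we can cut in arbitrarily thin layers, and select a cheap one by De Giorgi's slicing argument.

\begin{theorem}\label{thm:cutoff}
Let $n\ge2$, $p>n$, and let $\G$ be $\GL^+(n)$ or $\SL(n)$. Let $u_j\in\A(\Omega)$ converge uniformly to $\id$, with $\sup_j\int_\Omega\Psi(\nabla u_j)<\infty$. Then there are $\varphi_j\in\A(\Omega)$ with $\varphi_j=\id$ near $\partial\Omega$, such that $\varphi_j\to\id$ uniformly and
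\[
 \lim_{j\to\infty}\int_{\{\varphi_j\ne u_j\}}\Psi(\nabla\varphi_j)\,dx=0 .
\]
In particular, $|\{\varphi_j\ne u_j\}|\to0$.
\end{theorem}
\begin{proof}
Consider first a translated and scaled copy $D'\Subset\Omega$ of $D$. Constants may now depend on $D'$ and on the sequence, but not on $j$ or $m$. Use the collar coordinates of $\partial D'$. By \ref{L5}, applied to $u_j$ and $u_j^{-1}$, the integrals of $e_0(u_j)$ over a fixed neighborhood of $\{t=0\}$ are bounded for large $j$.

Fix a large $m$. The set $\{0<t<m^{-1/2}\}$ contains at least $c\sqrt m$ disjoint layers $\{|t-t_*|<(R+1)/m\}$. On one of them, which may depend on $j$, the integral of $e_0(u_j)$ is at most $Cm^{-1/2}$. Shift this layer to $t_*=0$ and dilate by $m$. This turns $u_j$ into an admissible map $h$ on $\{|t|<R+1\}\subset X_m$, which satisfies \eqref{eq:flux} if $\G=\SL(n)$. As $j\to\infty$, its displacement tends to zero while its energy stays bounded. For large $j$, Lemma~\ref{lem:all} therefore applies with $\eps=0$.

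Transform $H$ back, and extend it by $u_j$ on the inner side and by $\id$ on the outer side. By Lemma~\ref{lem:degree} and \ref{L5}, the result $\varphi_j$ is a homeomorphism that lies in $W^{1,p}$ together with its inverse. It is the identity outside of a compact subset of $D'$, and tends to $\id$ uniformly. It preserves orientation, and also measure if $\G=\SL(n)$. Hence $\nabla\varphi_j\in\G$ almost everywhere. The energy bound for $H$ is invariant under the dilation, and so
\[
 \int_{D'\cap\{\varphi_j\ne u_j\}}\Psi(\nabla\varphi_j)\le C(1+C_0)\,m^{-1/2}.
\]

Given $\eta>0$, Vitali's theorem provides finitely many disjoint copies $D'$ that cover $\Omega$ up to measure $\eta$. Carry out the construction in each of them with $m$ large, and let $\varphi_j:=\id$ elsewhere. For large $j$ the integral in the assertion is then at most $2\Psi(\mathrm{Id})\,\eta$. A diagonal sequence completes the proof.
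\end{proof}

A general affine limit with gradient in $\G$ is handled by composing with its inverse.

\section{Consequences for variational problems}\label{sec:variational}

We write $u_j\rightharpoonup u$ if $u_j\in\A(\Omega)$, $u_j\to u$ uniformly, and $\sup_j\int_\Omega\Psi(\nabla u_j)<\infty$. Under \eqref{eq:growth} this is weak convergence in $W^{1,p}$ with bounded energy. The following closure property is standard.

\begin{lemma}\label{lem:closed}
If $u_j\rightharpoonup u$, then $u\in\A(\Omega)$.
\end{lemma}
\begin{proof}
Let $B(x,r)\Subset\Omega$, and let $s$ be the largest radius with $B(u_j(x),s)\subset u_j(B(x,r))$. Morrey's inequality for $u_j^{-1}$ on this ball gives $r\le Cs^\gamma$, uniformly in $j$. Hence $|u(y)-u(x)|\ge cr^{1/\gamma}$ for $|y-x|\ge r$, and $u$ is injective. It also follows that each compact subset of $u(\Omega)$ lies in $u_j(\Omega)$ for large $j$, and that $u_j^{-1}\to u^{-1}$ on it. So $u^{-1}\in W^{1,p}$, which implies $\det\nabla u\ne0$ almost everywhere. Weak continuity of the determinant gives $\nabla u\in\G$.
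\end{proof}

\subsection{Lower semicontinuity and relaxation}

By dominated convergence, $W^\qc$ is an infimum of continuous functions, and hence a Borel function.

\begin{theorem}\label{thm:lsc}
Let $n\ge2$, $p>n$, let $\G$ be $\GL^+(n)$ or $\SL(n)$, and let $W:\G\to[0,\infty)$ be continuous and satisfy \eqref{eq:growth}. Then for every $u\in\A(\Omega)$
\[
 \min\Big\{\liminf_{j\to\infty}I(u_j)\;:\;u_j\rightharpoonup u\Big\}=\int_\Omega W^\qc(\nabla u)\,dx,
\]
and the minimum is attained by a sequence with $u_j=u$ near $\partial\Omega$. In particular, $I$ is weakly lower semicontinuous on $\A(\Omega)$ if and only if $W$ is quasiconvex.
\end{theorem}
\begin{proof}
For the lower bound we use the blow-up method \cite{FM}. Pass to a subsequence that realizes the lower limit, and along which $W(\nabla u_j)\,dx$ and $\Psi(\nabla u_j)\,dx$ converge weakly to measures $\mu$ and $\nu$. Almost every $x_0$ is a point where both measures have finite densities, and where $u$ is differentiable with $F:=\nabla u(x_0)\in\G$.

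Choose radii $r_k\to0$ whose spheres around $x_0$ carry no mass. For sufficiently large indices $j_k$, the maps
\[
 \tilde u_k(y):=r_k^{-1}F^{-1}\big(u_{j_k}(x_0+r_ky)-u(x_0)\big)
\]
satisfy $\tilde u_k\rightharpoonup\id$ in $\A(B)$, and the mean of $W(F\nabla\tilde u_k)$ over $B$ tends to $\frac{d\mu}{dx}(x_0)$. With the maps $\varphi_k$ of Theorem~\ref{thm:cutoff},
\[
 |B|\,W^\qc(F)\le\int_BW(F\nabla\varphi_k)\le\int_BW(F\nabla\tilde u_k)+C\Psi(F)\int_{\{\varphi_k\ne\tilde u_k\}}\Psi(\nabla\varphi_k).
\]
Hence $W^\qc(\nabla u)\le d\mu/dx$ almost everywhere, which proves the lower bound.

The upper bound follows the construction of \cite{CD}. Let $\eta>0$, and let $x_0$ be a Lebesgue point of $\nabla u$, $\Psi(\nabla u)$, and $W^\qc(\nabla u)$, with $F:=\nabla u(x_0)\in\G$. Take a test map $\varphi$ that realizes $W^\qc(F)$ up to $\eta$. For small $r$ and $a\in B(x_0,r)$ define
\[
 u_a(a+ry):=u\big(a+r\varphi(y)\big),\qquad y\in B .
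\]
By \ref{L1}, \ref{L5}, and Fubini's theorem, both $u_a$ and its inverse are in $W^{1,p}$ for almost every $a$. The chain rule holds almost everywhere, since $\varphi^{-1}$ preserves null sets.

For fixed $y$, the mean over $a$ of $W\big(\nabla u(a+r\varphi(y))\nabla\varphi(y)\big)$ tends to $W(F\nabla\varphi(y))$ as $r\to0$, by the choice of $x_0$. It is bounded by $C\Psi(F)\Psi(\nabla\varphi(y))$. By dominated convergence, for every small $r$ there is an $a$ with
\[
 \int_{B(a,r)}W(\nabla u_a)\le\int_{B(a,r)}\big(W^\qc(\nabla u)+2\eta\big).
\]
These balls contain $x_0$. Vitali's theorem gives finitely many disjoint ones, of radius at most $\eta$, outside of which the integral of $W(\nabla u)$ is at most $\eta$. Replace $u$ by $u_a$ on each of them, and let $\eta\to0$. The lower bound in \eqref{eq:growth} ensures that the resulting sequence converges weakly.

The last assertion follows, because affine maps show that $W^\qc=W$ is necessary.
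\end{proof}

\subsection{Existence of minimizers}

Fix a nonempty set $\Gamma_D\subset\partial\Omega$, a deformation $u_0\in\A(\Omega)$, and a continuous linear functional $\Lambda$ on $W^{1,p}(\Omega;\R^n)$ that represents the loads. Let $\A_D$ be the set of all $u\in\A(\Omega)$ with $u=u_0$ on $\Gamma_D$.

Besides pure elasticity, we consider one time step of gradient elastoplasticity with a plastic strain $P\in W^{1,r}(\Omega;\SL(n))$,
\[
 \mathcal E(u,P):=\int_\Omega\Big(W(\nabla u\,P^{-1})+|P|^r+|\nabla P|^r+\Delta(x,P)\Big)dx .
\]
Here $\Delta\ge0$ is a Carath\'eodory function that collects hardening and dissipation, and we assume that $\mathcal E$ is finite at some pair with $u\in\A_D$. Such models are treated for polyconvex $W$ in \cite{MM}.

\begin{theorem}
In the setting of Theorem~\ref{thm:lsc}, let $W$ be quasiconvex.
\begin{enumerate}
\item The functional $I-\Lambda$ has a minimizer in $\A_D$.
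\item Assume in addition that $r>n$, and that
\[
 |W(FF')-W(F)|\le\omega(|F'-\mathrm{Id}|)\,\Psi(F)\qquad\text{for }F\in\G,\ F'\in\SL(n),
\]
where $\omega(s)\to0$ as $s\to0$. Then $\mathcal E(u,P)-\Lambda(u)$ has a minimizer in $\A_D\times W^{1,r}(\Omega;\SL(n))$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first part follows from the direct method, with Lemma~\ref{lem:closed} and Theorem~\ref{thm:lsc}.

For the second part, note that
\[
 \|\nabla u\|_p\le\|\nabla u\,P^{-1}\|_p\|P\|_\infty\le C(1+\mathcal E)^{1/p+1/r},
\]
and that $1/p+1/r<1$. Hence $\mathcal E$ is bounded along a minimizing sequence. Since $\Psi(\nabla u)\le\Psi(\nabla u\,P^{-1})\Psi(P)$, a subsequence satisfies $u_j\rightharpoonup u$, and $P_j\to P$ weakly in $W^{1,r}$ and uniformly.

Only the elastic term needs an argument. For a constant $P_0\in\SL(n)$ the density $F\mapsto W(FP_0^{-1})$ is quasiconvex, as one sees by conjugating test maps with $P_0$ and rescaling. Exhaust $\Omega$ by small disjoint cubes, and replace $P_j$ and $P$ by one constant on each cube. By the assumption on $\omega$, the error is arbitrarily small for small cubes and large $j$. Theorem~\ref{thm:lsc}, applied on each cube, gives lower semicontinuity.
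\end{proof}

\begin{remark}
Suppose that $\Gamma_D=\partial\Omega$ and that $u_0(\Omega)$ is a Lipschitz domain. By Ball's invertibility theorem \cite{Ball81}, every $u\in W^{1,p}$ with $u=u_0$ on $\partial\Omega$, $\nabla u\in\G$ almost everywhere, and $\int_\Omega\Psi(\nabla u)<\infty$ then belongs to $\A_D$. In this case injectivity need not be imposed: with $W$ extended by $+\infty$ outside of $\G$, the minimizer of $I-\Lambda$ is a minimizer in all of $u_0+W^{1,p}_0(\Omega;\R^n)$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{AF} E.~Acerbi and N.~Fusco. Semicontinuity problems in the calculus of variations. \emph{Arch. Rational Mech. Anal.} 86 (1984).
\bibitem{Ball77} J.~M. Ball. Convexity conditions and existence theorems in nonlinear elasticity. \emph{Arch. Rational Mech. Anal.} 63 (1977).
\bibitem{Ball81} J.~M. Ball. Global invertibility of Sobolev functions and the interpenetration of matter. \emph{Proc. Roy. Soc. Edinburgh A} 88 (1981).
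\bibitem{Ball02} J.~M. Ball. Some open problems in elasticity. In: \emph{Geometry, Mechanics, and Dynamics}. Springer, 2002.
\bibitem{BM} J.~M. Ball and F.~Murat. $W^{1,p}$-quasiconvexity and variational problems for multiple integrals. \emph{J. Funct. Anal.} 58 (1984).
\bibitem{BK} B.~Bene\v sov\'a and M.~Kru\v z\'ik. Characterization of gradient Young measures generated by homeomorphisms in the plane. \emph{ESAIM Control Optim. Calc. Var.} 22 (2016). arXiv:1308.3377.
\bibitem{CD} S.~Conti and G.~Dolzmann. On the theory of relaxation in nonlinear elasticity with constraints on the determinant. \emph{Arch. Rational Mech. Anal.} 217 (2015). arXiv:1403.5779.
\bibitem{DRS} L.~Diening, M.~R\r u\v zi\v cka, and K.~Schumacher. A decomposition technique for John domains. \emph{Ann. Acad. Sci. Fenn. Math.} 35 (2010).
\bibitem{EK} R.~D. Edwards and R.~C. Kirby. Deformations of spaces of imbeddings. \emph{Ann. of Math.} 93 (1971).
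\bibitem{EM} Y.~Eliashberg and N.~Mishachev. \emph{Introduction to the $h$-Principle}. Amer. Math. Soc., 2002.
\bibitem{FM} I.~Fonseca and S.~M\"uller. Quasi-convex integrands and lower semicontinuity in $L^1$. \emph{SIAM J. Math. Anal.} 23 (1992).
\bibitem{Hajlasz} P.~Haj\l asz. Sobolev spaces on an arbitrary metric space. \emph{Potential Anal.} 5 (1996).
\bibitem{Hirsch} M.~W. Hirsch. On imbedding differentiable manifolds in Euclidean space. \emph{Ann. of Math.} 73 (1961).
\bibitem{JS} P.~Jaap and O.~Sander. How to project onto $\SL(n)$. arXiv:2501.19310 (2025).
\bibitem{Kirby} R.~C. Kirby. Stable homeomorphisms and the annulus conjecture. \emph{Ann. of Math.} 89 (1969).
\bibitem{KRW} K.~Koumatos, F.~Rindler, and E.~Wiedemann. Differential inclusions and Young measures involving prescribed Jacobians. \emph{SIAM J. Math. Anal.} 47 (2015). arXiv:1312.1820.
\bibitem{MM} A.~Mainik and A.~Mielke. Global existence for rate-independent gradient plasticity at finite strain. \emph{J. Nonlinear Sci.} 19 (2009).
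\bibitem{Morrey} C.~B. Morrey. Quasi-convexity and the lower semicontinuity of multiple integrals. \emph{Pacific J. Math.} 2 (1952).
\bibitem{Moser} J.~Moser. On the volume elements on a manifold. \emph{Trans. Amer. Math. Soc.} 120 (1965).
\bibitem{Pedregal} P.~Pedregal. Jensen's inequality in the calculus of variations. \emph{Differential Integral Equations} 7 (1994).
\bibitem{RY} T.~Rivi\`ere and D.~Ye. Resolutions of the prescribed volume form equation. \emph{NoDEA} 3 (1996).
\bibitem{Siebenmann} L.~C. Siebenmann. Deformation of homeomorphisms on stratified sets. \emph{Comment. Math. Helv.} 47 (1972).
\bibitem{Sullivan} D.~Sullivan. Hyperbolic geometry and homeomorphisms. In: \emph{Geometric Topology}. Academic Press, 1979.
\bibitem{TV} P.~Tukia and J.~V\"ais\"al\"a. Lipschitz approximation and quasiconformal extension. \emph{Ann. Acad. Sci. Fenn. Ser. A I Math.} 6 (1981).
\end{thebibliography}

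\end{document}
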